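# Minimax total-effect precision under arbitrary neighborhood interference on a sampled network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how precisely one randomized experiment can estimate the all-treated-versus-all-control contrast when interference links are missing and no response model is assumed. Each of $n$ bounded outcomes is an arbitrary function of the treatments of the unit and its in-neighbors, in a directed graph with in- and out-degrees at most $d$. Before assignment, each arrow is recorded independently with known probability $q$. Risk is minimized over all designs and all estimators. Put $\Lambda=1-q+1/q$. For each fixed $0<q<1$, the minimax squared risk has order
$$\min\{1,\ \Lambda^d/n\},$$
with constants depending only on $q$. Uniformly over $q$ bounded away from zero, including $q\to1$, it equals
$$\min\Big\{1,\ \frac{d^2+d^{3/2}\Lambda^d}{n}\Big\}$$
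up to logarithmic factors. The upper bounds come from ego designs with an exactly unbiased signed estimator. The worst-case precision available with the true graph survives until the expected number $(1-q)d$ of missing arrows at a unit reaches $\frac14\log d$, and the constant $\frac14$ is sharp.

## 1 Introduction

This paper asks how complete network data must be for an experiment to estimate a total treatment effect. The starting point is the manuscript [S], in which each true arrow is recorded independently with known probability $q$. For additive responses and independent fair assignment, [S, Theorem 2] shows that the minimax squared risk has order $\min\{1,d^2/n+d/(nq)\}$. Recording a fraction of order $1/d$ of the arrows is then as good as knowing the graph.

Two restrictions lie behind that conclusion. Additivity lets recorded arrows stand in for missing ones, and the fixed assignment law prevents the experimenter from using the collected graph to design the experiment. We remove both. Outcomes are arbitrary bounded functions of neighborhood treatments, and the assignment may depend on the recorded graph in any way.

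It is not evident that estimation remains possible. The target involves only the outcomes under full treatment and full control of a neighborhood. With arrows missing, the experimenter cannot target the whole of a unit's neighborhood, and usually cannot tell whether it was fully exposed. We obtain three results.

1. **Unbiased estimation.** For every known $q>0$, there are a design and an estimator that are exactly unbiased for every graph and all bounded outcomes, with an explicit variance bound (Theorem 1).
2. **Fixed retention.** For fixed $0<q<1$, the minimax risk has order $\min\{1,\Lambda^d/n\}$, where $\Lambda=1-q+1/q$ (Theorem 2). The bounds match up to constants depending on $q$, with no gap polynomial in $d$.
3. **The full range of high retention.** For $q$ bounded away from zero, the risk is $\min\{1,\Psi/n\}$ up to logarithmic factors, where $\Psi=d^2+d^{3/2}\Lambda^d$ (Theorem 3).

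The exponent $3/2$ reflects a design effect. With a known graph, the worst-case variance factor is $d^2$, and one might expect missing arrows to multiply it by $\Lambda^d$. The experimenter can do better by treating the two arms unequally. Many units are pushed toward full treatment and few toward full control, while everyone else leans toward control and so helps the scarce arm. For this reason, almost $\frac14\log d$ missing arrows per unit cost nothing in order (Corollary 1).

Sections 2 and 3 cover earlier work and the model. Section 4 gives the procedures and main theorems, Section 5 their consequences for edge collection, and Section 6 the limitations. All proofs are in the appendices.

## 2 Related work

The audit mechanism, degree restrictions and target are those of [S], which builds on the known-graph analysis of Cortez-Rodriguez et al. [2023]. The additive class of [S] is a subset of ours. Its rate is much faster, and neither result implies the other.

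The closest results for arbitrary neighborhood interference assume that the graph is supplied. The Conflict Graph Design of Kandiros et al. [2024] attains variance $O(d^2/n)$ for the total effect. We borrow its idea of activating units at the reciprocal of their number of conflicts; ego-centered randomization also appears in Saint-Jacques et al. [2019]. Kandiros et al. [2026] formulate minimax risk over all designs and estimators on a given graph. They use priors adapted to the design, as we do. Karwa and Airoldi [2026] extend that theory to general correctly specified exposure mappings, including partial interference with clusters unknown at the design stage. In these analyses the realized exposures are known to the estimator, whereas here they are not.

Corrections for network error generally restrict the response. Li et al. [2021] use a four-level exposure model. Li et al. [2026, Theorem 7] obtain a consistent estimator of the indirect effect from a randomly thinned graph, in a graphon model with smooth anonymous interference. Other guarantees require a containing supergraph [Shankar et al., 2024] or a candidate list that includes a correct graph [Weinstein and Nevo, 2023]. We know of no earlier minimax rate for unrestricted neighborhood responses with missing arrows.

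Inverting random erasure by signed weights is an old idea. See Goodman [1949], the population-recovery literature [Dvir et al., 2012; Polyanskiy et al., 2017], and Goel et al. [2019]. Our one-source identity is of this kind. The new difficulties are that the assignment law is chosen, and that a missing source of one unit may be under the control of another.

## 3 Population, target, and informed designs

Let $V=\{1,\dots,n\}$ and $1\le d\le n-1$. An assignment is a vector $x\in\{-1,1\}^V$, with $+1$ denoting treatment. For a simple directed graph $G$ without loops, let $\mathcal N_i$ be the set of sources of arrows into $i$, and put $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. Logarithms are natural.

**Definition 1 (Schedule class).** The class $\mathcal A_{n,d}$ consists of the pairs $\theta=(G,Y)$ such that all in- and out-degrees of $G$ are at most $d$, and each $Y_i:\{-1,1\}^V\to[-1,1]$ depends only on the coordinates in $\bar{\mathcal N}_i$. The target is
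$$\tau(\theta)=\frac1n\sum_{i\in V}\big(Y_i(\mathbf 1)-Y_i(-\mathbf 1)\big).$$

**Assumption 1 (Independent edge audit).** Each arrow of $G$ is retained independently with known probability $q\in(0,1]$. The retained graph $H$ is observed before assignment.

Write $S_i\subseteq\mathcal N_i$ for the recorded sources of $i$, and $\bar S_i=S_i\cup\{i\}$. True degrees are not observed.

**Definition 2 (Minimax risk).** A procedure consists of a design $X=X(H,\xi)$ and a measurable estimator $T=T(H,\xi,Y(X))$, where $\xi$ is an independent random seed. Both may depend on $n,d,q$. Set
$$\mathcal R_{n,d}(q)=\inf_{X,T}\ \sup_{\theta\in\mathcal A_{n,d}}\mathbb E\big(T-\tau(\theta)\big)^2 ,$$
where the expectation is over the audit and the seed.

The risk is at most $4$ and is nondecreasing in $d$. It is nonincreasing in $q$, because a procedure can thin $H$ further. Throughout,
$$\varepsilon=1-q,\quad \lambda=\varepsilon d,\quad \Lambda=\varepsilon+\frac1q,\quad \Psi=d^2+d^{3/2}\Lambda^d,\quad \Delta=d(d+1).$$
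Each source lies in at most $d+1$ closed neighborhoods, so
$$\sum_{k\ne i}|\bar{\mathcal N}_k\cap\bar{\mathcal N}_i|\le\Delta. \tag{1}$$
We also use the elementary facts
$$\Lambda=(1+\varepsilon)^2+\varepsilon^3/q,\qquad \Lambda^d\ge e^{\lambda},\qquad \Lambda^d\asymp e^{2\lambda}\ \text{ if }\varepsilon\le\tfrac12\text{ and }\varepsilon^2d\le1. \tag{2}$$

## 4 Minimax precision and attaining procedures

Our designs activate a random set of units and push their recorded neighborhoods toward one arm. The push is deliberately imperfect. Occasional reversals at recorded sources allow the estimator to subtract the influence of missing sources.

**Definition 3 (Ego design).** Independently for each unit $k$, draw:

- a fair sign $\sigma_k$, independent of $S_k$;
- a *marked set* $M_k\subseteq\bar S_k$;
- given these, an indicator $a_k\sim\mathrm{Bernoulli}(r_k)$, where $r_k\in(0,1/4]$ is a function of $(S_k,\sigma_k)$.

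Call $\beta_k=(S_k,\sigma_k,M_k,a_k)$ the block of $k$. If $a_k=1$, the unit is *active* and *claims* every $j\in\bar S_k$ with sign $\sigma_k$. Given all blocks, the $X_j$ are independent, and the law $\nu_j$ of $X_j$ is determined by the claims on $j$. Let $\nu_j^{(i)}$ be the law that would apply without the claim of $i$.

**Definition 4 (Signed score).** For an active unit $i$ and a set $B\subseteq V$, let $\Phi_i(B)=\prod_{j\in\bar S_i}\varphi^B_{ij}(X_j)$, where
$$\varphi^B_{ij}(x)=\frac{\mathbf 1\{j\notin B,\ x=\sigma_i\}-\varepsilon\,\nu_j^{(i)}(x)}{q\,\nu_j(x)}\quad(j\in S_i),\qquad \varphi^B_{ii}(x)=\frac{\mathbf 1\{i\notin B,\ x=\sigma_i\}}{\nu_i(x)},$$
and $0/0=0$. Let $I_i$ be the set of inactive units other than $i$. For $P\subseteq I_i$, let $B_i(P)$ be the union of the sets $M_k$ over $k\in P$ and over all active $k\ne i$. Define
$$W_i=\frac{2\sigma_ia_i}{r_i}\sum_{P\subseteq I_i}\frac{\prod_{k\in P}(-r_k)}{\prod_{k\in I_i}(1-r_k)}\,\Phi_i\big(B_i(P)\big),\qquad \widehat\tau=\frac1n\sum_{i\in V}Y_i(X)\,W_i ,$$
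with $W_i=0$ for inactive $i$.

Every quantity in the score is observed. In expectation, $\Phi_i(B)$ returns the fully exposed outcome when the *true* neighborhood avoids $B$, and zero otherwise. The signed sum over $P$ compensates exactly for those zeros, although their probability is unknown.

**Definition 5 (Balanced design).** Take $M_k=\bar S_k$ and
$$r_k=\min\Big\{\frac14,\ \frac{q^{-|S_k|}}{\Delta(1+\varepsilon)^d}\Big\}.$$
If $j$ has exactly one claim, of sign $\sigma$, then $X_j$ has mean $q\sigma$. Otherwise $X_j$ is a fair sign.

**Definition 6 (Unbalanced design).** Fix $p\in[0,1/2]$. If $\sigma_k=-1$, take $r_k=1/(2\Delta)$ and $M_k=\bar S_k$. If $\sigma_k=+1$, take $r_k=1/(4d(1+\lambda))$ and mark each element of $\bar S_k$ independently with probability $5\varepsilon$. The assignment laws are as follows.

| Claims on $j$ | Law of $X_j$ |
|---|---|
| none | $\nu_j(+1)=p$ |
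| one or more, all positive | $\nu_j(-1)=\varepsilon(1-p)$ |
| exactly one, negative | $\nu_j(+1)=\varepsilon p$ |
| any other case | $\nu_j(+1)=\varepsilon$ |

**Theorem 1 (Unbiasedness and variance).** There are universal constants $C$ and $\varepsilon_0\in(0,1/5]$ such that the following hold for every $\theta\in\mathcal A_{n,d}$.

(a) For every $q\in(0,1]$, the balanced design gives $\mathbb E\widehat\tau=\tau(\theta)$ and
$$\operatorname{Var}\widehat\tau\le\frac Cn\Big(\Lambda^d+d^2(1+\varepsilon)^{2d}\Big).$$

(b) If $\varepsilon\le\varepsilon_0$ and $\varepsilon^2d\le1$, the unbalanced design gives $\mathbb E\widehat\tau=\tau(\theta)$ and
$$\operatorname{Var}\widehat\tau\le\frac Cn\Big(d^2e^{4p\lambda}+d(1+\lambda)\log(2d)\,e^{4(1-p)\lambda}\Big).$$

The next two results compare these bounds with every other design and every estimator, including biased and nonlinear ones.

**Theorem 2 (Fixed retention).** Let $0<q_0\le q_1<1$. There are constants $c,C>0$, depending only on $q_0,q_1$, such that for all $1\le d\le n-1$ and $q\in[q_0,q_1]$,
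$$c\min\Big\{1,\frac{\Lambda^d}n\Big\}\le\mathcal R_{n,d}(q)\le C\min\Big\{1,\frac{\Lambda^d}n\Big\}.$$

**Theorem 3 (Uniform precision frontier).** Let $q_0\in(0,1)$ and $L=1+\log\min\{n,\Psi\}$. For all $1\le d\le n-1$ and $q\in[q_0,1]$,
$$\frac{c}{L^4}\min\Big\{1,\frac\Psi n\Big\}\le\mathcal R_{n,d}(q)\le C\min\Big\{1,\frac{L^2\,\Psi}n\Big\},$$
where $C$ is universal and $c>0$ depends only on $q_0$. Moreover, for each $\delta\in(0,1]$, the condition $\Psi\ge n^{1+\delta}$ implies $\mathcal R_{n,d}(q)\ge c(q_0,\delta)>0$.

The base $\Lambda$ exceeds $1/q$. It is therefore not enough that many units have all their arrows recorded. In the lower bound, such units are hidden among uninformative units of higher degree that show the same number of recorded arrows.

## 5 Edge collection and supplied-graph precision

At $q=1$ the graph is supplied. Theorem 1(a) and Lemma 4 below give the benchmark $\mathcal R_{n,d}(1)\asymp\min\{1,d^2/n\}$. The first corollary locates the point at which missing arrows begin to matter.

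**Corollary 1 (Costless missing arrows).** Fix $\delta\in(0,1/4)$. With constants depending only on $\delta$:

- if $\lambda\le(\frac14-\delta)\log d$, then $\mathcal R_{n,d}(q)\asymp\min\{1,d^2/n\}$;
- if $\lambda\ge(\frac14+\delta)\log d$, then $\mathcal R_{n,d}(q)\ge c\min\{1,d^{2+\delta}/n\}$.

Under the additive model and Bernoulli design of [S], about one *recorded* arrow per unit suffices to match the supplied graph. Without a response model, matching it requires that at most about $\frac14\log d$ arrows per unit be *missing*.

**Corollary 2 (Consistency).**

(a) For fixed $q\in(0,1)$, uniformly consistent estimation is possible if and only if $\log n-d_n\log\Lambda\to\infty$.

(b) Let $d_n=n^{\alpha+o(1)}$ with $0<\alpha<1/2$, and $\lambda_n=(\gamma+o(1))\log n$ with $\gamma\ge0$. Then
$$\mathcal R_{n,d_n}(q_n)=n^{-(1-\max\{2\alpha,\ 3\alpha/2+2\gamma\})_++o(1)}.$$
Uniform consistency is possible if $\gamma<\frac12-\frac{3\alpha}4$ and impossible if $\gamma>\frac12-\frac{3\alpha}4$.

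## 6 Limitations and future work

Theorem 3 leaves a logarithmic gap, and our lower-bound constants deteriorate as $q\to0$. The rate is therefore not determined for vanishing retention, although Theorem 1(a) still applies there.

The audit must be calibrated and independent across directed arrows. Unknown retention, false arrows, and undirected graphs with one audit mark per edge are not covered.

The hard schedules use parity-like responses. The results measure the cost of making no response assumption, and smoother responses can be far easier. The signed weights can also be large. We have not optimized constants or constructed confidence intervals beyond those implied by the variance bounds.

# Appendices

## A Moments of the signed score

Every set $B$ below contains the marks of all active units other than $i$. For such sets, the numerator of $\varphi^B_{ij}$ vanishes wherever its denominator does. This is checked for the two designs in Sections A.3 and A.4.

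### A.1 Unbiasedness

Put $e_{ik}=\mathbf 1\{M_k\cap\bar{\mathcal N}_i\ne\emptyset\}$.

**Lemma 1 (Conditional mean).** Under either design,
$$\mathbb E\big[Y_i(X)W_i\,\big|\,\sigma_i,(\beta_k)_{k\ne i}\big]=2\sigma_iY_i(\sigma_i\mathbf 1)\prod_{k\ne i}\Big(1-e_{ik}\frac{a_k-r_k}{1-r_k}\Big). \tag{3}$$
Consequently $\mathbb E\widehat\tau=\tau(\theta)$.

*Proof.* Fix the conditioning variables and a set $P$, and put $B=B_i(P)$. The set $B$ and the laws $\nu_j^{(i)}$ are then fixed. Multiplying by $a_i/r_i$ amounts to making $i$ active while $S_i$ keeps its audit law. Under that law, the pairs $(\mathbf 1\{j\in\bar S_i\},X_j)$ are independent over $j\in\bar{\mathcal N}_i$.

For $j\in\mathcal N_i$, add the contributions of the cases in which the arrow is missing and retained. The weighted mass of $\{X_j=x\}$ is
$$\varepsilon\nu_j^{(i)}(x)+q\,\nu_j(x)\varphi^B_{ij}(x)=\mathbf 1\{j\notin B,\ x=\sigma_i\}.$$
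For $j=i$, the weighted mass $\nu_i(x)\varphi^B_{ii}(x)$ has the same form. Taking the product over $j$ shows that $(a_i/r_i)Y_i(X)\Phi_i(B)$ has conditional mean
$$Y_i(\sigma_i\mathbf 1)\,\mathbf 1\{B\cap\bar{\mathcal N}_i=\emptyset\}.$$

Now sum over $P$. An active $k$ contributes the factor $1-e_{ik}$, and an inactive $k$ contributes $(1-r_k(1-e_{ik}))/(1-r_k)$. These are the factors in (3). They are independent and have mean one. Averaging over the fair sign $\sigma_i$ gives $Y_i(\mathbf 1)-Y_i(-\mathbf 1)$. ∎

An inactive unit $k$ with $e_{ik}=0$ does not affect $\Phi_i$, and its two coefficients $1/(1-r_k)$ and $-r_k/(1-r_k)$ add to one. Sum out all such units. The remaining coefficients in the sum over $P$ have total absolute value at most
$$\prod_{k\in I_i}(1+3r_ke_{ik}), \tag{4}$$
because $(1+r)/(1-r)\le1+3r$ for $r\le1/4$.

### A.2 Two variance inequalities

**Lemma 2.** (a) For $i\in I\subseteq V$, let $F_i$ be a square-integrable function of independent variables indexed by $V$, depending only on those indexed by $\bar{\mathcal N}_i$. Put $\chi_i=\max_{j\in\bar{\mathcal N}_i}|\{l\in I:j\in\bar{\mathcal N}_l\}|$. Then
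$$\operatorname{Var}\sum_{i\in I}F_i\le\sum_{i\in I}\chi_i\,\mathbb EF_i^2 .$$

(b) Let $\zeta_1,\dots,\zeta_n$ be independent. Let $A_k\ge0$, $a_k\in\{0,1\}$, $r_k\in(0,1/4]$ and $u_{ik}\in[0,1]$ be functions of $\zeta_k$, with $\mathbb E[a_k\mid r_k,(u_{ik})_i]=r_k$. Put $U_k=\sum_{i\ne k}u_{ik}$ and $\Gamma_i=\prod_{k\ne i}(1+3r_ku_{ik})$. Suppose that
$$\sum_{k\ne i}\mathbb E[r_ku_{ik}]\le3,\qquad\mathbb E[r_kU_k]\le3,\qquad U_k\le\Delta. \tag{5}$$
Let $g_i$ be functions of $\zeta$ with $|g_i|\le A_i\Gamma_i$. Suppose that for each $k\ne i$ there is a function $g_i^k$, not depending on $\zeta_k$, with
$$|g_i-g_i^k|\le3u_{ik}(a_k+r_k)A_i\Gamma_i .$$
Then
$$\operatorname{Var}\sum_ig_i\le Cn\Big(\max_i\mathbb EA_i^2+\Delta\max_i(\mathbb EA_i)^2\Big).$$

*Proof.* (a) Write $F_i=\sum_{D\subseteq\bar{\mathcal N}_i}F_{i,D}$ for the orthogonal Hoeffding decomposition. The variance is $\sum_{D\ne\emptyset}\mathbb E(\sum_iF_{i,D})^2$. If $\emptyset\ne D\subseteq\bar{\mathcal N}_i$, the inner sum has at most $\chi_i$ nonzero terms. Apply Cauchy–Schwarz and sum over $D$.

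(b) The Efron–Stein inequality bounds the variance by
$$\sum_k\mathbb E\Big(g_k+\sum_{i\ne k}(g_i-g_i^k)\Big)^2 .$$
In a product $\Gamma_i\Gamma_l$, each factor indexed by $i$, $l$ or $k$ is at most $2$. The product of the other factors is independent of $(\zeta_i,\zeta_l,\zeta_k)$ and has bounded mean by (5). Expanding the square therefore bounds the $k$th term by a constant times
$$\mathbb EA_k^2+\mathbb E\Big[(a_k+r_k)^2\Big(U_k\max_i\mathbb EA_i^2+U_k^2\max_i(\mathbb EA_i)^2\Big)\Big].$$
The conditional mean of $(a_k+r_k)^2$ is $r_k+3r_k^2\le2r_k$. Now use (5). ∎

### A.3 Proof of Theorem 1(a)

Let $i$ be active and $j\in S_i$. A denominator vanishes only when $q=1$ and $x=-\sigma_i$, and then the numerator vanishes too. We check that $|\varphi^B_{ij}(X_j)|\le1/q$.

- If $j\notin B$, then $i$ is the only claimant, because all claims are marked. Substitution gives $\varphi^B_{ij}(X_j)=\sigma_iX_j/q$.
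- If $j\in B$ and $i$ is the only claimant, then $\nu_j^{(i)}=1/2$ and $\nu_j\ge\varepsilon/2$, which gives the bound.
- If $j\in B$ has several claimants, then $\nu_j=1/2$ and $\nu_j^{(i)}\le(1+q)/2$. The factor is at most $\varepsilon(1+q)/q\le1/q$ in absolute value.

Also $|\varphi^B_{ii}|\le2$. Put $u_{ik}=\mathbf 1\{\bar{\mathcal N}_k\cap\bar{\mathcal N}_i\ne\emptyset\}\ge e_{ik}$. By (4),
$$|Y_i(X)W_i|\le A_i\Gamma_i,\qquad A_i=4a_iq^{-|S_i|}/r_i .$$
The audit gives $\mathbb Eq^{-|S_i|}\le(1+\varepsilon)^d$ and $\mathbb Eq^{-2|S_i|}\le\Lambda^d$. Hence
$$\mathbb Er_i\le\frac1\Delta,\qquad\mathbb EA_i\le4(1+\varepsilon)^d,\qquad\mathbb EA_i^2\le16\big(4\Lambda^d+\Delta(1+\varepsilon)^{2d}\big). \tag{6}$$
Together with (1), the first bound implies (5).

Condition on all blocks. The $X_j$ are then independent. Apply Lemma 2(a) to the active units, for which $\chi_i\le1+\sum_{k\ne i}u_{ik}a_k$. Independence gives $\mathbb E[A_i^2\Gamma_i^2]\le C\,\mathbb EA_i^2$ and $\mathbb E[A_i^2\Gamma_i^2a_k]\le C\,\mathbb EA_i^2/\Delta$ for $k\neq i$. The expected conditional variance of $n\widehat\tau$ is thus at most $Cn\max_i\mathbb EA_i^2$.

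Next let $g_i$ be the mean of $Y_i(X)W_i$ given all blocks. Let $g_i^k$ be the same quantity with the claims and marks of $k$ removed. Both are at most $A_i\Gamma_i$ in absolute value, and they coincide if $u_{ik}=0$. If $k$ is active, they differ by at most $2A_i\Gamma_i$. If $k$ is inactive, splitting the sum according to whether $k\in P$ gives
$$g_i=\frac{g_i^k-r_kg'}{1-r_k}\quad\text{with }|g'|\le A_i\Gamma_i,$$
so they differ by at most $3r_kA_i\Gamma_i$. Lemma 2(b) applies with $\zeta_k=\beta_k$. Combining it with (6) and the law of total variance proves the bound. ∎

### A.4 Proof of Theorem 1(b)

**1. One source.** Let $i$ be active with sign $s$, and let $j\in\mathcal N_i$. Write $\nu_j$ for the law when $i$ claims $j$. The contribution of $j$ to the second moment of $\Phi_i(B)$ is
$$\kappa_j=\varepsilon+q\sum_x\nu_j(x)\varphi^B_{ij}(x)^2 .$$

Call $j$ *overruled* if $s=+1$ and another claim on $j$ is negative. In that case $j\in B$, $\nu_j(+1)=\varepsilon$ and $\nu_j^{(i)}(+1)\le\varepsilon$. For small $\varepsilon_0$, this gives $\kappa_j\le3\varepsilon$.

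Otherwise $\nu_j(-s)=\varepsilon v$ and $\nu_j^{(i)}(-s)=w$ with $0\le w\le v\le1$. Here $v=1-p$ if $s=+1$. If $s=-1$, then $v=p$ when $j$ has no other claim, and $v=1$ when it has one. For $j\notin B$,
$$\kappa_j=\varepsilon+\frac1q\Big[\frac{(1-\varepsilon+\varepsilon w)^2}{1-\varepsilon v}+\frac{\varepsilon w^2}v\Big]\le1+4v\varepsilon+C\varepsilon^2. \tag{7}$$
The inequality follows by increasing $w$ to $v$ and expanding in $\varepsilon$. For $j\in B$,
$$\kappa_j=\varepsilon+\frac1q\Big[\frac{\varepsilon^2(1-w)^2}{1-\varepsilon v}+\frac{\varepsilon w^2}v\Big]\le3\varepsilon. \tag{8}$$
In each case a zero denominator forces a zero numerator. The coordinate $j=i$ contributes at most $2$, since $i\notin B$ implies $\nu_i(s)\ge1-\varepsilon$.

**2. One unit.** Put $\zeta_k=(\sigma_k,a_k)$ and $u_{ik}=\Pr(e_{ik}=1\mid\sigma_k)$. In this design, $a_k$ is independent of $(S_k,M_k)$ given $\sigma_k$. Always $u_{ik}\le|\bar{\mathcal N}_k\cap\bar{\mathcal N}_i|$, and this bound improves by the factor $5\varepsilon$ when $\sigma_k=+1$. By (1), for every choice of signs,
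$$\sum_{k\ne i}r_ku_{ik}\le\frac12+\frac{5\varepsilon\Delta}{4d(1+\lambda)}\le3 .$$
Likewise $r_kU_k\le3$ and $U_k\le\Delta$, so (5) holds. The first bound also shows that the square of (4) has bounded mean given $\zeta$.

Condition on $\zeta$, on all $S_k$ with $k\ne i$, and on the marks of the inactive units. Fix $P$. The remaining randomness is independent across sources.

If $s=+1$, each $j\in\mathcal N_i$ contributes at most $1+4(1-p)\varepsilon+C\varepsilon^2$. If $s=-1$, a source with no other claim contributes at most $1+4p\varepsilon+C\varepsilon^2$. A source with another claim is marked with probability at least $5\varepsilon$. By (7) and (8), it contributes at most
$$(1-5\varepsilon)(1+4\varepsilon+C\varepsilon^2)+15\varepsilon^2\le1$$
when $\varepsilon_0$ is small. Multiply over sources, using $\varepsilon^2d\le1$, and apply Minkowski's inequality with (4). This gives
$$\mathbb E[W_i^2\mid\zeta]\le\frac{Ca_i}{r_i^2}\times\begin{cases}e^{4p\lambda},&\sigma_i=-1,\\ e^{4(1-p)\lambda},&\sigma_i=+1.\end{cases} \tag{9}$$

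**3. Conditional variance.** Attach to each source $j$ the audit marks of its outgoing arrows, the marking coins for $j$, and a uniform variable that generates $X_j$. Given $\zeta$, these collections are independent, and $Y_i(X)W_i$ depends only on those with $j\in\bar{\mathcal N}_i$. Apply Lemma 2(a) separately to the active units of each sign.

For a negative active unit, (1) bounds the conditional mean of $\chi_i$ given $\zeta_i$ by $3/2$. For a positive active unit, $\chi_i-1$ is a maximum of at most $d+1$ counts $Z_j$, each dominated by $\mathrm{Bin}(d,1/(4d))$. Jensen's inequality gives
$$\mathbb E\max_jZ_j\le\log\sum_j\mathbb Ee^{Z_j}\le C\log(2d).$$
By (9), the expected conditional variance of $n\widehat\tau$ is at most
$$Cn\Big(d^2e^{4p\lambda}+d(1+\lambda)\log(2d)\,e^{4(1-p)\lambda}\Big).$$

**4. Conditional mean.** By Lemma 1 and the independence noted in step 2,
$$g_i:=\mathbb E[Y_i(X)W_i\mid\zeta]=\frac{2\sigma_ia_i}{r_i}Y_i(\sigma_i\mathbf 1)\prod_{k\ne i}\Big(1-u_{ik}\frac{a_k-r_k}{1-r_k}\Big).$$
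Lemma 2(b) applies with $A_i=2a_i/r_i$, where $g_i^k$ omits the $k$th factor. Since $\mathbb EA_i=2$ and $\mathbb EA_i^2\le Cd^2$, it gives $\operatorname{Var}\sum_ig_i\le Cnd^2$. Adding step 3 completes the proof. ∎

## B Replication and pool experiments

### B.1 Replication and the supplied-graph bound

**Lemma 3 (Replication).** Let $\Pi$ be a law on graphs with $n_0\le n$ units and degrees at most $d$. Suppose that for every design on $n_0$ units there is a prior on schedules, with graph marginal $\Pi$, under which every estimator has Bayes risk at least $\rho$. Then $\mathcal R_{n,d}(q)\ge\rho n_0/(2n)$.

*Proof.* Form $\lfloor n/n_0\rfloor$ disjoint groups with independent graphs from $\Pi$. Give the remaining units zero outcomes. Fix a design for the whole population.

Its restriction to one group is a design for that group, whose seed consists of $\xi$ and the other groups' retained graphs. The law of this seed does not depend on any outcome prior. Choose for each group the prior supplied by the hypothesis, independently across groups.

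Given $(H,\xi)$, the assignment is fixed and the group schedules are independent. Each group's outcomes depend only on its own schedule, so independence persists after the outcomes are observed. Posterior variances therefore add, and the Bayes risk is at least $\lfloor n/n_0\rfloor(n_0/n)^2\rho$. ∎

**Lemma 4 (Supplied-graph bound).** For every $q$, $\ \mathcal R_{n,d}(q)\ge\frac18\min\{1,d^2/n\}$.

*Proof.* Let $k=\min\{\lfloor d/2\rfloor+1,\lfloor\sqrt n\rfloor\}$. On a $k\times k$ grid, join units that share a row or column, in both directions. The degrees are $2k-2\le d$. With independent fair signs $\eta_+,\eta_-$, set
$$Y_i(x)=\eta_+\mathbf 1\{x=1\text{ on }\bar{\mathcal N}_i\}+\eta_-\mathbf 1\{x=-1\text{ on }\bar{\mathcal N}_i\}.$$
Any two closed neighborhoods intersect, so each assignment reveals at most one sign. The target $\eta_+-\eta_-$ thus has posterior variance at least one. Apply Lemma 3 with $n_0=k^2$. ∎

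### B.2 The pool experiment

Let $q_0\le q<1$. A group of $2N$ units contains a *pool* of $N$ sources and a disjoint set of $m=\lfloor N/(9\Lambda)\rfloor$ recipients. All other units are padding. Only recipients have incoming arrows or nonzero outcomes.

Fix a set $\mathcal T$ of $J$ *types* $t=(s,b,\omega)$, where $s=\pm1$, $b\in[0,2]$ and $\omega\in[0,1]$. Put $\pi_b=1/(1+b\varepsilon)$. Recipients are generated independently:

- With probability $1/2$, a recipient is *null* and has degree $d$.
- Otherwise it has a uniform type $(s,b,\omega)\in\mathcal T$ and degree $\mathrm{Bin}(d,\pi_b)$.
- Its neighborhood is a uniform subset of the pool with that size.

This law may violate the out-degree bound, which we handle in Lemma 6. For $t=(s,b,\omega)$, define
$$f_i^t(x)=\mathbf 1\{i\text{ has type }t\}\,\mathbf 1\{x_i=s\}\,(-\omega)^{|\{j\in\mathcal N_i:\,x_j=-s\}|},\qquad\mu_i^t(x)=\mathbb E[f_i^t(x)\mid S_i],$$
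with $0^0=1$. For an assignment $x$, let $\alpha_s$ be the fraction of the pool with value $s$, and put
$$g=\alpha_s-\omega(1-\alpha_s),\qquad z_i^s=|\{j\in S_i:x_j=-s\}|,\qquad h_i=d-|S_i|.$$

**Lemma 5 (Visible signal).** For every $x$ and every $t=(s,b,\omega)$,
$$|\mu_i^t(x)|\le\omega^{z_i^s}\Big(\pi_b^{\,d}\,|b+g|^{h_i}+\frac{2h_id}N\Big).$$

*Proof.* Write $\pi=\pi_b$ and $h=h_i$. Given its size, $S_i$ is uniform whatever the type. Comparing type $t$ with the null type therefore gives
$$\Pr(\text{type }t\mid S_i)\le\pi^{d-h}\Big(\frac{1-\pi q}{\varepsilon}\Big)^h .$$
Given type $t$ and $S_i$, the number of missing sources is $\mathrm{Bin}\big(h,\pi\varepsilon/(1-\pi q)\big)$.

Suppose first that the missing sources were drawn from the whole pool with replacement. Their factor in $f_i^t$ would have mean
$$\Big(\frac{1-\pi+\pi\varepsilon g}{1-\pi q}\Big)^h=\Big(\frac{\pi\varepsilon(b+g)}{1-\pi q}\Big)^h,$$
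because $1-\pi=b\varepsilon\pi$. Multiplying by the bound on the type probability gives $\pi^d|b+g|^h$.

The actual draws avoid $S_i$ and one another. They can be coupled to draws with replacement so that the two differ with probability at most $hd/N$. This changes the mean by at most $2hd/N$. Finally, the recorded sources contribute $\omega^{z_i^s}$ in absolute value. ∎

**Lemma 6 (From small signal to risk).** Fix $q_0$ and $C_0$. There are $c>0$ and $d_0$, depending only on them, with the following property. Suppose that $d\ge d_0$, $J\le d$, $d^2\le N\le d^2\Lambda^d$ and $n\ge2N$. Suppose also that
$$\Pr\Big\{\max_x\ \min_{t\in\mathcal T}\ \sum_i\mu_i^t(x)^2\le C_0\Big\}\ge\frac12. \tag{10}$$
Then $\mathcal R_{n,d}(q)\ge cJ^{-3}N/n$.

*Proof.* Let $\Pi$ be the graph law conditioned on all out-degrees being at most $d$. Fix a design for the group, extended arbitrarily to inadmissible retained graphs. We first work under the unconditioned law.

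By (10), there is a fixed type $t=(s,b,\omega)$ such that $\sum_i\mu_i^t(X)^2\le C_0$ with probability at least $1/(2J)$. Draw a fair sign $\eta$ and independent uniform variables $V_i$ on $[-1,1]$. For recipients, set
$$Y_i(x)=\operatorname{sign}\big(\tfrac12\eta f_i^t(x)-V_i\big).$$

Given $(H,\xi,\eta)$, the observed recipient outcomes are independent signs with means $\eta\mu_i^t(X)/2$. On the event above, the squared Hellinger affinity between $\eta=1$ and $\eta=-1$ is
$$\prod_i\big(1-\mu_i^t(X)^2/4\big)\ge e^{-C_0/2}.$$
By Le Cam's inequality, the average error of any test is at least one quarter of the squared affinity. Every guess of $\eta$ therefore errs with probability at least $c_1/J$, where $c_1=e^{-C_0/2}/8$.

For a recipient of type $t$, we have $f_i^t(s\mathbf 1)=1$ and $f_i^t(-s\mathbf 1)=0$. The group target is thus $s\eta D/N$, where $D$ counts the recipients of type $t$ with $V_i$ between $0$ and $\eta/2$. Since $D\sim\mathrm{Bin}(m,1/(8J))$,
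$$\Pr\{D<m/(16J)\}\le e^{-m/(64J)}\le e^{-cd}.$$
The probability that some source has out-degree above $d$ is at most
$$N\binom m{d+1}\Big(\frac dN\Big)^{d+1}\le N\Big(\frac{em}N\Big)^{d+1}\le N(3\Lambda)^{-d}\le d^2\,3^{-d}.$$
For large $d_0$, these two probabilities total at most $c_1/(2J)$.

Given an estimator $T$, guess $\eta$ by the sign of $sT$. With probability at least $c_1/(2J)$, the graph is admissible and $|T-\tau|\ge m/(16JN)$. Conditioning on admissibility can only increase this probability. The Bayes risk under the conditioned prior is therefore at least $cJ^{-3}$, and Lemma 3 finishes the proof. ∎

## C Signal bounds over all assignments

### C.1 The exponential scale

**Proposition 1.** Fix $q_0$. There are $c>0$ and $d_0$ such that $\mathcal R_{n,d}(q)\ge cN/n$ whenever $q_0\le q<1$, $d\ge d_0$, and $N$ is an integer with $d^4\le N\le\min\{\Lambda^d,n/2\}$.

*Proof.* Let $K=\lceil1/q_0\rceil$. Use the types $(s,q,\omega)$ with $s=\pm1$ and $\omega\in\{0,1/K,\dots,1\}$.

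Given $x$, choose $s$ with $\alpha_s\le1/2$. As $\omega$ runs through the grid, $g$ decreases from $\alpha_s\ge0$ to $2\alpha_s-1\le0$ in steps of at most $q$. Some $\omega$ thus gives $g\in[-q,0]$, and so $|q+g|\le q$. For this type, Lemma 5 gives
$$\sum_i\mu_i^t(x)^2\le2\sum_i\pi_q^{2d}q^{2h_i}+\frac{8md^4}{N^2}.$$

The right side does not depend on $x$. Each $h_i$ stochastically dominates $\mathrm{Bin}(d,\varepsilon)$, so
$$\mathbb E\big[\pi_q^{2d}q^{2h_i}\big]\le\pi_q^{2d}(q+\varepsilon q^2)^d=\Big(\frac q{1+q\varepsilon}\Big)^d=\Lambda^{-d}.$$
The right side therefore has mean at most $10$. Markov's inequality gives (10) with $C_0=20$, and Lemma 6 applies. ∎

### C.2 Competition between the two arms

In this subsection, $d$ exceeds a large universal constant, $0<\varepsilon^2d\le1$, and $K,N$ are integers satisfying
$$2\le K\le2\sqrt d,\qquad d^2\le N\le\frac{d^{3/2}e^{2\lambda-4\lambda/K}}{\sqrt{K\log d}}. \tag{11}$$
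Use the types $(s,b,\omega)$ with $s=\pm1$, $b\in\{0,1/K,\dots,2\}$ and $\omega=1-1/K$. Put $z_0=\lceil K\log d\rceil$, so that $z_0=o(d)$. Let
$$E_s(x)=\{i:z_i^s\le z_0\}$$
be the set of recipients whose recorded sources nearly all have value $s$.

**Lemma 7 (Few units can be nearly exposed).** With probability at least $1/2$, all of the following hold.

1. $h_i\le20\sqrt d$ for every recipient $i$.
2. $|E_s(x)|\le32N/d$ for every $x$ and $s$ with $\alpha_s\le1/2$.
3. $\min_s|E_s(x)|\le2880\,Nz_0/d^2$ for every $x$.

*Proof.* We show that each statement fails with probability $o(1)$ as $d\to\infty$.

**1.** Given its type, $h_i$ is binomial with mean at most $3\lambda\le3\sqrt d$. Chernoff's bound gives $\Pr\{h_i>20\sqrt d\}\le2^{-20\sqrt d}$. A union bound suffices, because $m\le d^{3/2}e^{2\sqrt d}$. From now on, condition on sizes satisfying $|S_i|\ge d/2$. The $S_i$ are then independent uniform subsets.

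**2.** Fix $x$ and $s$ with $\alpha_s\le1/2$. Since $z_0\le|S_i|/4$, Hoeffding's inequality for sampling without replacement gives $\Pr\{i\in E_s(x)\}\le e^{-d/16}$. Hence
$$\Pr\{|E_s(x)|>32N/d\}\le2^me^{-2N}.$$
Sum over the at most $2^{N+1}$ choices of a pool assignment and a sign.

**3.** Put $a=\lceil1440Nz_0/d^2\rceil$ and $\ell=\lfloor d/2\rfloor$. Then $a\ell/N=o(1)$. If the statement fails, there are sets $A\subseteq E_+(x)$ and $A'\subseteq E_-(x)$ of size $a$. They are disjoint because $|S_i|>2z_0$. A source recorded by both a member of $A$ and a member of $A'$ disagrees with one of them. So there are at most $2az_0$ such sources.

We bound the probability of this for fixed disjoint $A,A'$. Reveal $\ell$ randomly ordered sources of each member of $A$, one at a time. Each repeats an earlier source with conditional probability at most $a\ell/(N-d)\le1/64$. Thus at least $a\ell/2$ are distinct, except with probability at most $2^{a\ell}64^{-a\ell/2}=4^{-a\ell}$.

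Now reveal $\ell$ sources of each member of $A'$. As long as at most $2az_0$ of the distinct sources of $A$ have been hit, each draw hits a new one with conditional probability at least $a\ell/(4N)$. The law $\mathrm{Bin}(a\ell,a\ell/(4N))$ has mean at least $40az_0$. By Chernoff's bound, the probability of ending with at most $2az_0$ hits is at most $e^{-5az_0}\le d^{-5a}$.

There are at most $(eN/a)^{2a}\le d^{4a}$ pairs $A,A'$. The failure probability is therefore at most $(d^44^{-\ell})^a+d^{-a}=o(1)$. ∎

**Proposition 2.** There are universal $c>0$ and $d_0$ such that $\mathcal R_{n,d}(q)\ge cK^{-3}N/n$ whenever $d\ge d_0$, $0<\varepsilon^2d\le1$, (11) holds, and $n\ge2N$.

*Proof.* Work on the event of Lemma 7, and fix $x$. Put $\gamma_s=2\alpha_s-1$, so that $\gamma_{-s}=-\gamma_s$ and $g\le\gamma_s+1/K$.

For each sign $s$, let $b$ be the largest grid point not exceeding $1-g$. Then $|b+g|\le1$ and $b\ge1-\gamma_s-2/K$. The inequality $\log(1+y)\ge y-y^2/2$ gives
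$$\pi_b^{2d}\le\exp\big(4-2\lambda(1-\gamma_s)+4\lambda/K\big).$$
Let $Q_s=\sum_i\omega^{2z_i^s}$. Since $\omega^{2z_0}\le d^{-2}$, we have $Q_s\le|E_s(x)|+N/d^2$. For the chosen type of sign $s$, Lemma 5 gives
$$\sum_i\mu_i^t(x)^2\le C\,Q_se^{2\lambda\gamma_s}\,e^{-2\lambda+4\lambda/K}+C\,Q_s\frac{d^3}{N^2}. \tag{12}$$

We claim that some sign satisfies both
$$Q_s\le\frac{CN}d\qquad\text{and}\qquad Q_se^{2\lambda\gamma_s}\le\frac{CN\sqrt{z_0}}{d^{3/2}}. \tag{13}$$
Take $s$ with $\gamma_s\le0$. Statement 2 of Lemma 7 gives $Q_s\le CN/d$. If this sign also attains the minimum in statement 3, then $Q_s\le CNz_0/d^2$, and (13) follows from $z_0\le d$.

Otherwise $Q_{-s}\le CNz_0/d^2\le CN/d$, and
$$\big(Q_se^{2\lambda\gamma_s}\big)\big(Q_{-s}e^{2\lambda\gamma_{-s}}\big)=Q_sQ_{-s}\le\frac{CN^2z_0}{d^3}.$$
The sign with the smaller factor satisfies (13).

By (11) and (13), the right side of (12) is bounded by a universal constant. This proves (10). Finally, $J=4K+2\le d$, and $N\le d^2\Lambda^d$ by (2), so Lemma 6 applies with $q_0=1/2$. ∎

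## D Proofs of the main results

Theorem 1 was proved in Appendix A.

**Proof of Theorem 2.** By (2), $\Lambda/(1+\varepsilon)^2$ is bounded away from one for $q\le q_1$. Hence $d^2(1+\varepsilon)^{2d}\le C\Lambda^d$. Theorem 1(a) and the zero estimator give the upper bound.

For the lower bound, choose $d_1\ge d_0$ such that $\Lambda^{d}\ge2d^4$ for all $d\ge d_1$ and $q\in[q_0,q_1]$. If $d<d_1$ or $n<2\Lambda^{d_1}$, then $\min\{n,\Lambda^d\}$ is bounded and Lemma 4 suffices.

Otherwise let $d'\in[d_1,d]$ be the largest integer with $2\Lambda^{d'}\le n$. Monotonicity and Proposition 1, with $N=\lfloor\Lambda^{d'}\rfloor$, give
$$\mathcal R_{n,d}(q)\ge\mathcal R_{n,d'}(q)\ge c\Lambda^{d'}/n .$$
Either $d'=d$ or $\Lambda^{d'}>n/(2\Lambda)$. Both cases give the claim. ∎

**Proof of Theorem 3.**

**1. Upper bound.** If $\Psi>n$, use the zero estimator. Otherwise $\lambda\le L$ and $\log d\le L$.

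Theorem 1(a) always gives risk at most $Cd^2\Lambda^d/n\le C\sqrt d\,\Psi/n$. This suffices if $\varepsilon^2d>1$, since then $\sqrt d<\lambda$. It also suffices if $\varepsilon^2d\le1$ and $\varepsilon>\varepsilon_0$, since then $d$ is bounded.

In the remaining case use Theorem 1(b). If $4\lambda\le\log d$, take $p=0$, for which $de^{4\lambda}\le d^2$. Otherwise take $p=\frac12-\frac{\log d}{8\lambda}$, for which
$$d^2e^{4p\lambda}=de^{4(1-p)\lambda}=d^{3/2}e^{2\lambda}.$$
By (2), the risk is at most $CL^2\Psi/n$.

**2. Reductions for the lower bounds.** If $4d^2>n$, Lemma 4 gives a constant lower bound. If $d$ is bounded, so is $\Psi$, and Lemma 4 again gives both claims. Assume therefore that $4d^2\le n$ and that $d$ is large in terms of $q_0$, and also in terms of $\delta$ for the last claim.

If $\Psi>n^2$, increase $q$ until $\Psi=n^2$. This is possible because $\Psi\le n$ at $q=1$. It does not increase the risk, and it changes neither $\min\{n,\Psi\}$ nor the condition $\Psi\ge n^{1+\delta}$. We may thus assume $\Psi\le n^2$. Then $\lambda\le2L$, $\lambda\le2\log n$ and $\log d\le L$.

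**3. The case $\varepsilon^2d>1$.** Here $d<\lambda^2\le4L^2$ and $n^2\ge\Lambda^d\ge e^{\sqrt d}$. So $N=\lfloor\min\{n/2,\Lambda^d\}\rfloor$ is at least $d^4$, and Proposition 1 gives
$$\mathcal R_{n,d}(q)\ge c\min\{1,\Lambda^d/n\}.$$
Both claims follow, because $\Psi\le2d^{3/2}\Lambda^d\le16L^3\Lambda^d$.

**4. The case $\varepsilon^2d\le1$.** Take $K=\lceil\lambda\rceil+2$ and
$$N=\Big\lfloor\min\Big\{\frac n2,\ \frac{d^{3/2}e^{2\lambda-4}}{\sqrt{K\log d}}\Big\}\Big\rfloor .$$
If $N\ge d^2$, then $\lambda>0$, and Proposition 2 and (2) give
$$\mathcal R_{n,d}(q)\ge cL^{-4}\min\{1,d^{3/2}\Lambda^d/n\}.$$
If $N<d^2$, then $d^{3/2}\Lambda^d\le CLd^2$, and Lemma 4 gives the same inequality. Combining this inequality with Lemma 4 proves the first lower bound.

Now suppose that $\Psi\ge n^{1+\delta}$. Since $d^2\le n/4$, we have $\lambda>0$ and $d^{3/2}e^{2\lambda}\ge cn^{1+\delta}$. Take $K=\lceil16/\delta\rceil$, so that $e^{4\lambda/K}\le n^{\delta/2}$. For large $d$, the choice $N=\lfloor n/2\rfloor$ satisfies (11). Proposition 2 then gives a constant lower bound. ∎

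**Proof of Corollary 1.** In the first case, Lemma 4 gives the lower bound. For large $d$, Theorem 1(b) with $p=0$ bounds the risk by
$$\frac Cn\Big(d^2+d^{2-4\delta}\log^2(2d)\Big)\le\frac{C_\delta d^2}n .$$
For bounded $d$, we have $q\ge3/4$, and Theorem 1(a) suffices.

In the second case, Lemma 4 suffices if $d$ is bounded or $n<4d^2$. Otherwise, by monotonicity, we may take $\lambda=(\frac14+\delta)\log d$. For large $d$, the choices $K=\lceil4/\delta\rceil$ and $N=\lfloor\min\{n/2,d^{2+\delta}\}\rfloor$ satisfy (11). Apply Proposition 2. ∎

**Proof of Corollary 2.** Part (a) follows from Theorem 2. In part (b), $\varepsilon^2d=\lambda^2/d\to0$, so (2) gives $\Psi=n^{\max\{2\alpha,\,3\alpha/2+2\gamma\}+o(1)}$. Apply Theorem 3. ∎

## References

[S] The source manuscript on minimax squared-error precision under heterogeneous additive interference and sampled network information. Title and authors were not given in the copy consulted.

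M. Cortez-Rodriguez, M. Eichhorn, and C. L. Yu (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference* 11.

Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff (2012). Restriction access. *ITCS*.

S. Goel, D. M. Kane, and A. R. Klivans (2019). Learning Ising models with independent failures. arXiv:1902.04728.

L. A. Goodman (1949). On the estimation of the number of classes in a population. *Annals of Mathematical Statistics* 20.

V. Kandiros, C. Harshaw, and F. Sävje (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

V. Kandiros, C. Pipis, C. Daskalakis, and C. Harshaw (2024). The conflict graph design: estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.

V. Karwa and E. M. Airoldi (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

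B. Li, T. Wang, and S. Li (2026). Graph misspecification in network interference: robustness of the PC balancing estimator. arXiv:2612.17582.

W. Li, D. L. Sussman, and E. D. Kolaczyk (2021). Causal inference under network interference with noise. arXiv:2105.04518.

Y. Polyanskiy, A. T. Suresh, and Y. Wu (2017). Sample complexity of population recovery. arXiv:1702.05574.

G. Saint-Jacques, M. Varshney, J. Simpson, and Y. Xu (2019). Using ego-clusters to measure network effects at LinkedIn. Preprint.

S. Shankar et al. (2024). A/B testing under interference with partial network information. arXiv:2404.10547.

B. Weinstein and D. Nevo (2023). Causal inference with misspecified network interference structure. arXiv:2302.11322.
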